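# The Form of Coarse Decision Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Al-Najjar and Pai explain coarse decision making as a defense against over-fitting. They assume that a decision frame is built from categories, linear orders or satisficing, and ask how large it can be. This paper derives the form of the rules. Cases have $n$ binary attributes, the decision is binary, and the frame is *neutral*, meaning closed under relabeling the attributes. If such a frame controls worst-case over-fitting on $t$ observations, then each of its rules categorizes by at most $2t$ attributes and merely counts the rest, except on a set of cases of Vapnik–Chervonenkis dimension $O(t)$. Both bounds have the optimal order, and the result has content once $n$ exceeds a constant multiple of $t$. The exceptions lie near precedents whose number is bounded in terms of $t$ alone. If the rule is also monotone, it compares the count with an aspiration level set by the category, outside a band of width $O(t)$.

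---

> "*Exceptio probat regulam in casibus non exceptis.*"
>
> (The exception confirms the rule in the cases not excepted. Legal maxim.)

## 1 Introduction

A theory of simple behavior owes us two explanations. It should say why people use simple rules, and why they use the particular simple rules that they do.

The same few kinds of rule recur in very different settings. People sort cases into categories using a handful of cues. They add up favorable features without weighting them (Dawes (1979)). They accept an option once it reaches an aspiration level (H. A. Simon (1955)). They supplement a general rule with memorized exceptions (Nosofsky, Palmeri, and McKinley (1994)).

Al-Najjar and Pai (2009) supply the first explanation. A decision maker with little data must confine her choice to a restricted set of rules, a *frame*, or she will over-fit. They also want to understand how categories and linear orders arise (their Section 6.1). But their model leaves the form of the restriction open, as they acknowledge, and each of their three theorems starts by assuming one. The obstacle is that statistical simplicity seems to say nothing about form. A frame with a single rule cannot over-fit, however bizarre that rule is.

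The aim of this paper is to supply the second explanation. The starting point is that a person could single out one bizarre rule only if she already knew a great deal. Suppose instead that she describes cases by a long list of yes-or-no attributes, and that before seeing data she has no reason to favor one attribute over another. If she is prepared to consider a rule, she should then be prepared to consider it with the attributes relabeled. I call such a frame *neutral*. Its individual rules may treat the attributes as unequally as one likes.

Three questions follow:

- Which yes-or-no rules can belong to a neutral frame that does not over-fit?
- Must they resemble the rules people are seen to use?
- How much data does it take to escape these restrictions?

Theorem 1 answers the first. With $t$ observations, every such rule distinguishes at most $2t$ attributes, which define its categories. Of the others it registers only how many are present. It may depart from this pattern on a set of exceptions, but that set has dimension $O(t)$, and so contains at most $(n+1)^{O(t)}$ of the $2^n$ cases.

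Section 4 answers the second. The exceptions cluster around boundedly many precedents. The entire rule is a function of boundedly many linear scores. A monotone rule satisfices, apart from borderline cases. These bounds depend on $t$ and not on the number of attributes.

Section 5 answers the third. The bounds of Theorem 1 have the right order, so its restrictions fade when observations become comparable in number to attributes.

I close the Introduction with the nearest earlier work. Rubinstein (1996) and Kalai (2003) study how easily linear orders can be described or learned, and the idea of combining symmetry with a dimension bound appears in Kalai's paper. Functions of a few coordinates and the number of ones are known as *partially symmetric* (see Blais, Weinstein, and Yoshida (2015)). Clote and Kranakis (1991) and Chakraborty, Fischer, García-Soriano, and Matsliah (2012) obtain this form for functions with polynomially many relabelings. Over-fitting, however, is governed by dimension, and a rule of dimension two can have exponentially many relabelings. To my knowledge, the published literature contains no corresponding description under a dimension bound.

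## 2 The Model

I use the forecasting problem of Al-Najjar and Pai with $Y=A=\{0,1\}$. The payoff is one if the action equals the outcome and zero otherwise. An observable, or *case*, is a point $x\in X=\{0,1\}^n$, where $x_i=1$ means that the case has attribute $i$. A *rule* is a function $f:X\to\{0,1\}$, and a *frame* $\mathcal F$ is a set of rules.

The decision maker sees a sample $s^t$ of $t$ independent draws from an unknown distribution $P$ on $X\times Y$. Write $E_Pf$ for the expected payoff of $f$ and $E_{\nu(s^t)}f$ for its average payoff in the sample. Al-Najjar and Pai measure exposure to over-fitting by

$$\Delta_t(\mathcal F)=\sup_P\int\sup_{f\in\mathcal F}\bigl|E_{\nu(s^t)}f-E_Pf\bigr|\,dP^t .$$

A *relabeling* of $f$ is a rule $x\mapsto f(\pi x)$, where $\pi$ permutes the attributes.

**Definition 1** *A frame is* neutral *if it contains all relabelings of its rules. The* dimension *$d(f)$ of a rule is the Vapnik–Chervonenkis (VC) dimension of the set of its relabelings.*

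Linear classifiers, sparse regressions, decision trees of a given size and fully connected neural networks all give neutral frames.

The link with over-fitting is standard (Appendix A):

$$\mathcal F\text{ neutral and }\Delta_t(\mathcal F)\le\tfrac12\quad\Longrightarrow\quad d(f)\le 2t\ \text{ for all }f\in\mathcal F. \tag{1}$$

The theorems below concern a rule of dimension at most $d$, where $d\ge1$ is an integer. By (1), **each applies with $d=2t$ to every rule of every neutral frame with $\Delta_t(\mathcal F)\le 1/2$.** The notation $O(\cdot)$ hides only absolute constants.

## 3 Many Attributes, Few Kinds of Rule

### 3.1 Categories, Tallies, and Exceptions

The *tally* of a case is $|x|=\sum_i x_i$. For a set $J$ of attributes, $x_J$ is the restriction of $x$ to $J$.

**Definition 2** *A* category-and-tally rule *with* cues *$J$ is a rule that depends on $x$ only through its* category *$x_J$ and its tally $|x|$.*

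We also need a measure of how varied a set of cases is.

**Definition 3** *A set $S\subseteq X$* shatters *a set $N$ of attributes if every pattern in $\{0,1\}^N$ is the restriction of a member of $S$. The* breadth *of $S$ is the largest size of such an $N$, or zero if $S$ is empty.*

Thus breadth is the VC dimension of $S$, viewed as a family of sets of attributes.

**Theorem 1** *There is an absolute constant $C$ with the following property. For every $n$ and every rule $f$ of dimension at most $d$, there is a category-and-tally rule $g$ with at most $d$ cues such that the set of exceptions*

$$S=\{x: f(x)\ne g(x)\}$$

*has breadth less than $Cd$. In particular, if $n\ge Cd$, there are at most $(en/Cd)^{Cd}$ exceptions.*

Nothing in the hypothesis mentions a partition, a score or a notion of similarity. Nor is any distribution of cases assumed. Yet, exceptions aside, all but $d$ attributes must be treated as interchangeable.

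In the other direction, a category-and-tally rule with $s$ cues has at most $n^s$ relabelings, so its dimension is at most $s\log_2 n$. Every such rule therefore belongs to a neutral frame that controls over-fitting with $O(1+s\log n)$ observations.

### 3.2 Why the Form Is Forced

Suppose that swapping two attributes changes the decision in some case. A neutral frame contains the rule both with and without the swap, so it can fit that case either way. If $d+1$ swaps can be made to act independently on $d+1$ cases, the dimension exceeds $d$.

The difficulty is that a swap chosen for one case generally disturbs the others. The proof overcomes this in three steps.

1. Leaving aside extreme tallies, each swap matters either for very few cases or for very many. Swaps of the first kind define an equivalence relation on attributes.
2. An equivalence class with at least $5(d+1)$ members must contain all but $d$ attributes.
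3. Such a class exists. Otherwise, switching attributes off two at a time and counting the ways to do so produces $d+1$ independent swaps.

The first step is a robust relative of an observation of H.-U. Simon (1983): in a function of low sensitivity, a variable that matters at all matters often.

## 4 Precedents, Linear Orders, and Satisficing

### 4.1 Precedents

Exceptions are few, but the environment may put all its weight on them. It is therefore worth knowing what they look like. Let $\operatorname{dist}(x,y)$ be the number of attributes on which $x$ and $y$ differ.

**Theorem 2** *Let $f$ have dimension at most $d$, and let $g$ be as in Theorem 1. There are a radius $\rho=O(d^2\log 2d)$ and a set $E$ of at most $2^{O(d^2)}$ cases, called* precedents*, such that:*

1. *If $\operatorname{dist}(x,y)>\rho$ for all $y\in E$, then $f(x)=g(x)$.*
2. *For each $y\in E$ there is a set $J_y$ of $O(d\rho)$ attributes such that, among cases within distance $\rho$ of $y$, the decision depends only on $x_{J_y}$, $|x|$ and $\operatorname{dist}(x,y)$.*

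The decision maker acts as if she first asked whether the case closely resembles a precedent. If so, she consults the degree of resemblance, the tally and some cues specific to that precedent. If not, she applies her general rule. Similarity to reference cases is a primitive in Gilboa and Schmeidler (1995). Here a simple version of it is a conclusion.

### 4.2 Linear Orders

Al-Najjar and Pai posit that the decision maker maps cases into a Euclidean space. The next theorem produces such a map. The *tally over* a set $B$ of attributes is $\sum_{i\in B}x_i$.

**Theorem 3** *Let $f$ have dimension at most $d$.*

1. *The attributes can be partitioned into $2^{O(d^2)}$ groups whose tallies determine $f$ exactly.*
2. *For every distribution $\mu$ on $X$ and every $\epsilon\in(0,1)$, some rule that agrees with $f$ with $\mu$-probability at least $1-\epsilon$ depends on at most*
$$O\bigl(\min\{d\log 2n,\ d^4\log 2d\}\bigr)+\log_2(1/\epsilon)$$
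*tallies, taken over possibly overlapping sets.*

Murphy and Medin (1985) stress that the list of attributes on which objects can be compared is endless. Under neutrality, the number of linear dimensions that a rule needs is bounded by the data, however long that list becomes. The theorem does not assert that the rule is monotone in these dimensions.

### 4.3 Satisficing

Call a rule *monotone* if gaining an attribute never turns acceptance ($f=1$) into rejection. This is natural when every attribute is a merit.

**Theorem 4** *Let $f$ be monotone and of dimension at most $d$. There are a set $J$ of at most $d$ cues and an aspiration level $\theta(x_J)$ for each category such that, for every case $x$,*

$$|x|<\theta(x_J)\ \Longrightarrow\ f(x)=0,\qquad |x|\ge\theta(x_J)+2Cd\ \Longrightarrow\ f(x)=1.$$

All three phenomena now appear in one rule. Cases are categorized, ranked on a single scale, and accepted when they are good enough for their category. Any other consideration is confined to borderline cases. Satisficing here means using an aspiration level, whereas Al-Najjar and Pai model it by coarsening the set of actions.

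### 4.4 Discussion

*What data buys.* In these results the scarce resource is the ability to treat attributes differently. Further attributes can be added to the tally without any increase in the bounds, but each one singled out as a cue must be paid for with observations.

*Typical cases versus all cases.* For $d$ well below $n$, the packing bound of Haussler (1995) can be combined with Theorem 1.3 of Keevash and Lifshitz (2023) to approximate a rule by a partially symmetric one under the uniform distribution. That route bounds the proportion of cases left unexplained. It gives neither the breadth bound of Theorem 1 nor the statements about every case in Theorems 2 and 4. The distinction matters because $\Delta_t$ ranges over all environments.

## 5 Tightness and Other Ways of Learning

Two examples show that the ingredients above are needed.

**Proposition 5**

1. *Let $s,r\ge1$, let $n\ge2s+2r$, and fix a set $T$ of $s$ attributes. Let $f$ accept $x$ if and only if $x$ has every attribute in $T$ or $|x|>s+r$. Then $f$ is monotone and*
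$$d(f)\le1+\min\Bigl\{r,\ \log_2\tbinom{s+r}{s}\Bigr\}.$$
*Relative to any category-and-tally rule with fewer than $s$ cues, the exceptions have breadth at least $r$ and number at least $\binom{n-2s}{r}$. Moreover, some category contains an accepted case and a rejected case whose tally is higher by $r$.*
2. *Fix $d$, a bound on the number of cues, and a radius. For every sufficiently large multiple $n$ of $2^d$, some rule of dimension at most $d$ needs at least $2^d-1$ precedents in Theorem 2 and at least $2^d$ groups in Theorem 3.*

Taking $r=d-1$ and $s=d+1$ shows that the breadth and the exponent in Theorem 1, and the band in Theorem 4, have the optimal order. Taking $r$ to be any fixed multiple of $d$, and $s$ a small enough multiple, shows the same for the number of cues. For precedents and groups a gap remains between $2^d$ and $2^{O(d^2)}$.

The conclusions do not depend on learning by means of a frame. A *procedure* maps samples to rules, possibly at random. It is *neutral* if relabeling the sample relabels the distribution of its output in the same way.

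**Proposition 6** *Suppose that $y=f(x)$, and that a neutral procedure using $t$ observations has expected error at most $1/4$ under every distribution of $x$. Then $d(f)\le2t$.*

The reduction is due to Ng (2004) and Li, Zhang, and Arora (2021), who use it to show that particular targets are hard to learn. Combined with Theorem 1, it restricts the form of every target that can be learned in this sense. It covers, for example, a Bayesian who has a full-support prior invariant under relabeling and who breaks ties at random.

## 6 Structure, Neutrality, and Scope

Al-Najjar and Pai put no structure on $X$, while I assume a list of attributes. If one required invariance under all permutations of $X$ instead, a frame of VC dimension $d$ could contain only rules that are constant outside $d$ cases. The attribute list lets the decision maker recognize that two cases share a feature, without telling her which features matter.

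The theorems describe individual rules. The cues and precedents may vary across a frame, so the data can decide which attributes define the categories. The conditions are necessary for avoiding over-fitting, but not sufficient.

Finally, attributes and actions are binary throughout. The proof gives $C=40{,}000$, which I have not tried to optimize, so the results concern orders of magnitude.

## A Facts from VC Theory

A frame *shatters* a set of cases if its rules produce every assignment of actions to them. Its VC dimension is the largest size of such a set.

Suppose that $\mathcal F$ shatters $D\ge1$ cases. Let $x$ be uniform on them and let $y=1$. For any sample, some rule in $\mathcal F$ accepts exactly the sampled ones among these cases. Its sample payoff is $1$ and its true payoff is at most $t/D$. So $\Delta_t(\mathcal F)\ge1-t/D$, which proves (1).

Conversely, a frame of VC dimension at most $d$ has $\Delta_t=O(\sqrt{d/t})$ (Devroye and Lugosi (2001), Chapters 3–4). Tightness in $d$ therefore implies tightness in $t$.

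The proofs use the following lemma of Sauer (1972). If $S$ has breadth at most $b$, where $b\ge1$, its members have at most $\sum_{i\le b}\binom mi$ distinct restrictions to any $m$ attributes. This sum is at most $(m+1)^b$, and at most $(em/b)^b$ when $m\ge b$.

## B Proofs of Theorems in Sections 3 and 4

Fix $f$ of dimension at most $d$, and put $k=d+1$. A *pair* is a set $p$ of two attributes, and $\tau_p$ swaps them. A case *splits* $p$ if it gives the two attributes different values. The pair is *decisive* at $x$ if $f(\tau_px)\ne f(x)$, which requires that $x$ split it. A *matching* $M$ is a set of disjoint pairs, and $V(M)$ is their union.

**Lemma B.1** *There do not exist cases $z_1,\dots,z_k$ and permutations $\sigma_1,\dots,\sigma_k$ with disjoint supports such that $f(\sigma_iz_i)\ne f(z_i)$ for all $i$ and $\sigma_iz_l=z_l$ for all $l\ne i$.*

**Proof of Lemma B.1:** For $B\subseteq\{1,\dots,k\}$, the relabeling by $\prod_{i\in B}\sigma_i$ differs from $f$ at $z_i$ exactly when $i\in B$. The relabelings would shatter $k>d$ cases. ■

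**Lemma B.2** *Let $N$ be a set of $\lambda k$ attributes, and $M$ a matching of $2k$ pairs in $N$. The cases at which every pair of $M$ is decisive have at most $\lambda^{4k}$ restrictions to $N$.*

**Proof of Lemma B.2:** These cases split every pair of $M$, so they fall into at most $4^k$ classes according to their values on $V(M)$. It suffices to show that each class $U$ has breadth less than $4k$. Sauer's lemma then gives the bound $4^k(e\lambda/4)^{4k}\le\lambda^{4k}$.

Suppose that $U$ shatters a set $I$ of size $4k$. Then $I$ is disjoint from $V(M)$. Choose a uniformly random bijection $c\mapsto j_c$ from $V(M)$ to $I$. For each $p\in M$, select $z_p\in U$ that splits none of the pairs $\{c,j_c\}$ with $c\in V(M)\setminus p$. Make this selection a function of $(j_c)_{c\notin p}$ alone.

Let $j$ be the smaller of the two members of $I$ assigned to $p$. The values of $z_p$ on $p\cup\{j\}$ can be arranged in three ways, giving $z_p$, $\tau_pz_p$ and a third case. The decision at the third case differs from that at one of the first two. So for some $c_p\in p$ and $z'_p\in\{z_p,\tau_pz_p\}$, the pair $\{c_p,j\}$ is decisive at $z'_p$.

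These choices also depend only on $(j_c)_{c\notin p}$. Hence $j=j_{c_p}$ with probability $1/2$, and for some bijection this happens for at least $k$ pairs $p$. Since $z'_p$ agrees with $z_p$ outside $p$, the corresponding cases $z'_p$ and swaps $\{c_p,j_{c_p}\}$ contradict Lemma B.1. ■

Let $N$ have $m=\lambda k$ elements, with $\lambda\ge10^4$, and let $W\subseteq\{0,1\}^N$. A pair $p\subseteq N$ is an *exit* for $x\in W$ if $\tau_px\notin W$. Call $W$ *tame* if:

- each member has at least $1280k$ ones and at least $1280k$ zeros; and
- for each matching of $4k$ pairs in $N$, at most $\lambda^{5k}$ members have all these pairs as exits.

**Lemma B.3** *If $W$ is tame, then $|W|\le\lambda^{10k}$ or $|W|\ge\lambda^{20k}$.*

**Proof of Lemma B.3:** A member $x$ splits $D(x)\ge640km$ pairs. Call it *exposed* if at least half of them are exits.

Draw $4k$ pairs independently and uniformly from $N$. At each draw, at most $8km$ pairs meet an earlier one. For exposed $x$, the draw is therefore an exit disjoint from the earlier draws with conditional probability at least $312km/\binom m2\ge1/\lambda$. With probability at least $\lambda^{-4k}$, the draws form a matching of exits for $x$. Averaging and tameness show that at most $\lambda^{9k}$ members are exposed.

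Suppose that $|W|>\lambda^{10k}$. Then for some tally, fewer than half of the members with that tally are exposed. These members share a value $D$ of $D(x)$. Join two of them when they differ by a swap. This graph has average degree at least $D/4$, so it has a nonempty subgraph of minimum degree at least $D/8\ge2rm$, where $r=40k$.

From a fixed vertex of the subgraph, count the walks of $r$ steps in it that never use an attribute twice. After $i<r$ steps, at most $im$ split pairs involve a used attribute, so at least $rm$ steps are available. There are thus at least $(rm)^r$ walks. The endpoint determines which $r$ attributes were lost and which $r$ were gained, so at most $(r!)^2\le r^{2r}$ walks share an endpoint. Therefore

$$|W|\ge(m/r)^r=(\lambda/40)^{40k}\ge\lambda^{20k}.\qquad■$$

For the next three lemmas, assume that $\Lambda=n/k\ge2\cdot10^4$. Note that $n\le\Lambda^k$.

A case is *central* if it has at least $1300k$ ones and at least $1300k$ zeros. A *face* $\Phi$ is the set of cases with given values on at most $6k$ attributes. The other attributes are *free*. For a pair $e$ of free attributes, let $Z(e,\Phi)$ be the set of central cases in $\Phi$ at which $e$ is decisive.

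Let $N$ consist of the free attributes outside $e$, and let $W(e,\Phi)$ be the set of restrictions of $Z(e,\Phi)$ to $N$. Each restriction comes from exactly two cases, $z$ and $\tau_ez$. Here $\Lambda-8\le\lambda\le\Lambda$.

The set $W(e,\Phi)$ is tame. The first condition is immediate. For the second, an exit must be decisive at $z$ or at $\tau_ez$. So among $4k$ exits, some $2k$ are decisive at the same case, and Lemma B.2 gives the bound $2^{4k}\lambda^{4k}\le\lambda^{5k}$.

Since $(\Lambda-8)^{20}\ge\Lambda^{19}$, Lemma B.3 leaves two possibilities:

$$|Z(e,\Phi)|\le\Lambda^{11k}\qquad\text{or}\qquad|Z(e,\Phi)|\ge\Lambda^{19k}. \tag{2}$$

Call $e$ *poor* in $\Phi$ in the first event and *rich* in the second. Three facts follow.

- A pair that is rich in a face is rich in every face containing it.
- If $\Phi$ fixes fewer than $6k$ attributes, $e$ is rich in $\Phi$, and $j\notin e$ is free, then $e$ is rich in at least one of the two faces obtained by fixing $j$. If it is rich in only one, say that $j$ is *pinned*.
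- Being equal or forming a poor pair is an equivalence relation on the free attributes. Indeed, $\tau_{ac}=\tau_{ab}\tau_{bc}\tau_{ab}$ gives $|Z(ac,\Phi)|\le2|Z(ab,\Phi)|+|Z(bc,\Phi)|$, and (2) applies. Its equivalence classes will be called the *classes* of $\Phi$.

**Lemma B.4** *If $\Phi$ fixes fewer than $6k$ attributes and $e$ is rich in $\Phi$, then fewer than $4k$ attributes are pinned.*

**Proof of Lemma B.4:** Suppose that $B$ is a set of $4k$ pinned attributes. For $j\in B$, let $\beta_j$ be the value that makes $e$ poor. Put $W=W(e,\Phi)$.

At most $4k\Lambda^{11k}\le\Lambda^{12k}$ members of $W$ have $x_j=\beta_j$ for some $j\in B$. Delete them and all members one swap away from them. This removes at most $n^2\Lambda^{12k}\le\Lambda^{14k}$ members and leaves at least $\Lambda^{18k}$. For a remaining $x$, every pair in $N$ that meets $B$ and is split by $x$ is an exit from $W$.

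Give each $j\in B$ an independent uniform partner in $N$. For a remaining $x$, each draw has at least $k$ outcomes that lie outside $B$, are not yet used, and differ from $j$ in value. So the resulting pairs form a matching of exits for $x$ with probability at least $\Lambda^{-4k}$. Some matching then consists of exits for at least $\Lambda^{14k}$ members, contradicting tameness. ■

**Lemma B.5** *Suppose that $\Phi$ fixes at most $4k$ attributes and has a class $I$ with $|I|\ge5k$. Then at most $d$ free attributes lie outside $I$.*

**Proof of Lemma B.5:** Otherwise take distinct free $c_1,\dots,c_k\notin I$ and distinct $j_1,\dots,j_k\in I$. Each $e_i=\{c_i,j_i\}$ is rich in $\Phi$. For each $i$ we find a case at which $e_i$ is decisive and which splits no other $e_l$. This contradicts Lemma B.1.

First fix the attributes $c_l$, $l\ne i$, one at a time, at values that keep $e_i$ rich. Then fix each $j_l$, $l\ne i$, at the value given to $c_l$. It remains to show that $e_i$ stays rich in this second phase.

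Let $\Psi$ be the current face and $j$ the attribute about to be fixed. At least $4k$ members of $I\setminus e_i$ are still free, so by Lemma B.4 one of them, $j'$, is not pinned. If $j'=j$ we are done. Otherwise $\{j,j'\}$ is poor in $\Psi$, because it is poor in $\Phi$.

For either value $\beta$, the swap of $j$ and $j'$ maps $Z(e_i,\Psi\cap\{x_{j'}=\beta\})$ into $Z(e_i,\Psi\cap\{x_j=\beta\})$, apart from cases $z$ such that $\{j,j'\}$ is decisive at $z$ or $\tau_{e_i}z$. There are at most $2\Lambda^{11k}$ of these. By (2), $j$ is not pinned either. ■

**Lemma B.6** *The face $X$ has a class with at least $5k$ members.*

**Proof of Lemma B.6:** For a set $B$ of at most $4k$ attributes, let $\Phi_B$ be the face on which they all equal zero. Call $B$ *fine* if every class of $\Phi_B$ has fewer than $5k$ members. Suppose that the empty set is fine.

If $B$ is fine, $\Phi_B$ has $2k$ disjoint rich pairs, because the free attributes left over by a maximal matching of rich pairs lie in one class. Conversely, if $\Phi_B$ has $k$ disjoint rich pairs, then $B$ is fine by Lemma B.5. In particular, subsets of fine sets are fine.

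Let $B$ be fine with $|B|\le4k-2$, and choose $2k$ disjoint rich pairs in $\Phi_B$. Set two distinct random free attributes to zero, one after the other. By Lemma B.4, each chosen pair is hit or becomes poor with probability at most $2(4k+2)/(n-4k)\le1/4$. By Markov's inequality, at least $k$ survive with probability at least $1/2$. Thus

$$B\cup e\text{ is fine for at least half of the free pairs }e. \tag{3}$$

Consider all choices $(M,e)$, where $M$ is a matching of $2k$ pairs, $V(M)$ is fine and $e\in M$. Such choices exist by repeated use of (3). Group them by $M'=M\setminus\{e\}$, and note that $V(M')$ is fine.

Put $n'=n-4k+2$. For each $M'$, (3) gives at least $n'(n'-1)/4$ choices of $e$. Fewer than $5kn'/2$ pairs are poor in $\Phi_{V(M')}$, and this is less than half as many. So $e$ is rich in $\Phi_{V(M')}$ for at least half of all choices $(M,e)$.

Some $M$ therefore has $k$ pairs, each decisive at a case that vanishes on all the other pairs of $M$. This contradicts Lemma B.1. ■

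**Proof of Theorem 1:** We obtain breadth less than $2\cdot10^4k\le4\cdot10^4d$. If $n<2\cdot10^4k$, a constant $g$ will do. Otherwise Lemmas B.5 and B.6 give a set $J$ of at most $d$ attributes such that every pair outside $J$ is poor in $X$. On each set of cases with given $x_J$ and $|x|$, let $g$ take a most frequent value of $f$.

We first count the central exceptions. A permutation $\pi$ of the attributes outside $J$ is a product of at most $n$ swaps of poor pairs. So $f(\pi x)\ne f(x)$ for at most $n\Lambda^{11k}$ central cases. If $\pi$ is uniformly random, each exception has this property with probability at least $1/2$. There are therefore at most $2n\Lambda^{11k}\le\Lambda^{13k}$ central exceptions.

We next pass this bound down to smaller sets of attributes. For $N$ disjoint from $J$ with $|N|\ge10^4k$, let $S_N$ consist of those restrictions to $N$ of exceptions that have at least $1300k$ ones and $1300k$ zeros in $N$. If $p$ is an exit for the restriction of $z\in S$, then $\tau_pz\notin S$. Since $g(\tau_pz)=g(z)$, the pair $p$ is decisive at $z$. So $S_N$ is tame by Lemma B.2. We claim that

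$$|S_N|\le(|N|/k)^{10k}. \tag{4}$$

When $N$ is the complement of $J$, we have $|S_N|\le\Lambda^{13k}<(|N|/k)^{20k}$, and Lemma B.3 gives (4). Suppose that (4) holds for a set $N$ of size $m>10^4k$, and let $N'$ omit one of its elements. Every member of $S_{N'}$ extends to a member of $S_N$, so

$$|S_{N'}|\le(m/k)^{10k}<\bigl((m-1)/k\bigr)^{20k}.$$

Lemma B.3 gives (4) for $N'$, and the claim follows by downward induction.

If $S$ had breadth at least $(10^4+1)k$, it would shatter a set $N$ of size $10^4k$ disjoint from $J$. At least half of the patterns on $N$ have $1300k$ or more of each value. Then $|S_N|\ge2^{10^4k-1}>10^{40k}$, contradicting (4). The bound on the number of exceptions is Sauer's lemma. ■

In the remaining proofs, $J$, $g$ and $S$ are as in Theorem 1, and $R=Cd$.

**Proof of Theorem 2:** For $Q\subseteq S$, partition the attributes into *atoms* as follows. Each cue forms its own atom. Two other attributes share an atom if no member of $Q$ splits them. Let $\delta(z,Q)$ be the sum over atoms of the smaller of the numbers of ones and zeros of $z$. This is the distance from $z$ to the nearest case that is constant on atoms. Also, $z$ splits $\delta(z,Q)$ disjoint pairs lying within atoms.

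*Choosing the atoms.* Put $u=2kR$. Take $h=O(\log u)$ with $2^h>2(h+1)u$, and put $\gamma=(h+1)u$. Define

$$H(Q)=\sum_{\text{atoms }B}\ \sum_{i=0}^h\min\{|B|,2^i\}.$$

Splitting an atom into parts of sizes $a\le b$ raises the $i$th term by an amount between $0$ and $a$, and by exactly $2^i$ when $2^i\le a$. Summing gives

$$\tfrac12\min\{\delta(z,Q),2^h\}\le H(Q\cup\{z\})-H(Q)\le(h+1)\,\delta(z,Q).$$

Choose $Q\subseteq S$ to maximize $H(Q)-\gamma|Q|$. Comparing it with sets having one member fewer or one more yields

$$\delta(z,Q\setminus\{z\})\ge u\ \text{ for }z\in Q,\qquad\delta(z,Q)\le2\gamma\ \text{ for }z\in S.$$

Suppose that $Q$ has $k$ distinct members $z_1,\dots,z_k$. Each splits $u$ disjoint pairs outside $J$ that the others do not split. Since $u=2kR$, we can greedily keep $R$ pairs for each $z_i$, with all kept pairs disjoint. Applying every combination of its $R$ swaps to $z_i$ gives a set of breadth at least $R$. So some combination $\sigma_i$ takes $z_i$ out of $S$. As $g$ is unchanged, $f$ changes, contradicting Lemma B.1. Hence $|Q|\le d$, and there are at most $d+2^d\le2^k$ atoms.

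*Choosing the precedents.* We use a sampling argument of the kind familiar from packing bounds. Let $E_0$ be a maximal subset of $S$ with pairwise distances greater than $16\gamma$. Choose a uniformly random representative of each atom. Let $\hat z$ be the case that takes, throughout each atom, the value of $z$ at the representative.

An atom in which $z$ has $a$ ones and $b$ zeros contributes $2ab/(a+b)\le2\min\{a,b\}$ to the expected distance from $z$ to $\hat z$. This expectation is thus at most $4\gamma$ for $z\in S$. So for some choice of representatives, at least half of the members $z$ of $E_0$ lie within $8\gamma$ of $\hat z$. These members have distinct restrictions to the representatives. Sauer's lemma gives $|E_0|\le2(2^k+1)^R=2^{O(d^2)}$.

Replace each member of $E_0$ by a nearest case that is constant on atoms, and call the result $E$. Every exception lies within $\rho=18\gamma$ of $E$. This proves part 1.

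*Behavior near a precedent.* Fix $y\in E$. Take a maximal matching of pairs $p$ that $y$ does not split and that are decisive at some $z_p$ within distance $\rho$ of $y$. Draw an arrow from $p$ to each other pair of the matching that $z_p$ splits. Each such pair contains an attribute where $z_p$ differs from $y$, so at most $\rho$ arrows leave $p$.

Every subgraph of the underlying graph has average degree at most $2\rho$, so the graph can be properly colored with $2\rho+1$ colors. By Lemma B.1, each color is used at most $d$ times. The union $J_y$ of the matching therefore has at most $2d(2\rho+1)$ elements.

By maximality, swaps outside $J_y$ that fix $y$ preserve $f$ on the ball of radius $\rho$ about $y$. They also preserve the ball. Two cases with the same values on $J_y$, the same tally and the same distance to $y$ are connected by such swaps. This proves part 2. ■

**Proof of Theorem 3:** Refine the atoms of the preceding proof by making each attribute in $\bigcup_{y\in E}J_y$ a group of its own. This gives $K=2^{O(d^2)}$ groups, and every precedent is constant on each. The vector $v(x)$ of group tallies determines $x_J$, $|x|$, every $x_{J_y}$ and every $\operatorname{dist}(x,y)$. So it determines $f(x)$, which proves part 1. It also determines whether $x\in S$.

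For part 2, we may assume that $S$ is nonempty. Let $L$ be the number of values of $v$ on $S$. The vector of an exception is specified by a precedent and the groups in which its at most $\rho$ deviations lie. Hence $L\le|E|(K+1)^\rho$ and $\log_2L=O(d^4\log2d)$. Alternatively, we may take every attribute as its own group. Then $L=|S|\le(n+1)^R$ and $\log_2L=O(d\log2n)$. Use whichever partition gives the smaller $L$.

Choose $q=\lceil\log_2(L/\epsilon)\rceil$ independent, uniformly random unions of groups. Two cases with different $v$ have the same tally over one such union with probability at most $1/2$. Consider the rule that chooses $1-g(x)$ if the $q$ tallies of $x$ match those of some exception, and $g(x)$ otherwise. It depends on at most $d+1+q$ tallies.

This rule agrees with $f$ on $S$. At any other case it disagrees with probability at most $L2^{-q}\le\epsilon$. Averaging over $\mu$ shows that some choice of unions has the required accuracy. ■

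**Proof of Theorem 4:** Let $\theta$ be the lowest accepted tally in each category, or $n+1$ if no case in it is accepted. If the conclusion fails, some category contains an accepted $x$ and a rejected $x'$ with $|x'|\ge|x|+2R$. Removing attributes outside $J$ from $x'$, we may assume equality.

Outside $J$, the case $x$ has at least $2R$ zeros. Arrange $2R$ of them in pairs, and switch on one attribute from each pair in all possible ways. This gives a set of accepted cases of breadth at least $R$. Likewise, pair $2R$ ones of $x'$ outside $J$ and switch off one from each pair. This gives a set of rejected cases of breadth at least $R$.

All these cases have the same category and the same tally $|x|+R$, so $g$ is constant on them. One of the two sets lies in $S$, contradicting Theorem 1. ■

## C Proofs of Propositions in Section 5

**Proof of Proposition 5:** For part 1, identify cases with sets of attributes. Monotonicity is clear. Suppose that the relabelings shatter $x_1,\dots,x_D$. Each of these cases has tally at most $s+r$, and some image $T_0$ of $T$ lies in all of them.

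For each $i$, another image of $T$ lies in all of them but $x_i$. It contains an attribute $a_i$ that only $x_i$ lacks. The $a_i$ are distinct and lie outside $T_0$. Since $x_1\supseteq T_0\cup\{a_2,\dots,a_D\}$, we get $D\le r+1$. Also, the $2^{D-1}$ assignments that accept $x_1$ come from distinct $s$-element subsets of $x_1$. So $2^{D-1}\le\binom{s+r}s$.

Now let $|J|<s$. Choose $a\in T\setminus J$ and $b\notin T\cup J$. Let $U$ range over the $r$-element sets disjoint from $T\cup J\cup\{b\}$. The cases $T\cup U$ are accepted, and the cases $(T\setminus\{a\})\cup\{b\}\cup U$ are rejected. All have the category of $T$ and tally $s+r$, so one of these two families consists of exceptions. Each has breadth at least $r$ and at least $\binom{n-2s}r$ members. The case $T$ itself is accepted and has tally $s$, which gives the last assertion.

For part 2, assign a vector $v_i\in\mathbb F_2^d$ to each attribute, using each vector equally often. Let $f$ accept exactly the $2^d$ cases $(\langle w,v_i\rangle)_{i\le n}$, for $w\in\mathbb F_2^d$. Every relabeling accepts a linear subspace of dimension $d$. A shattered set must be linearly independent, so $d(f)\le d$.

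Accepted cases are at distance $n/2$ from one another, and the nonzero ones have tally $n/2$. With fewer than $2^d-1$ precedents and $n$ large, some nonzero accepted case lies outside all their balls. Then $g$ accepts every case with its category and tally. There are exponentially many of these in $n$, while the balls and the cases accepted by $f$ account for only polynomially many. This is a contradiction.

Finally, if $v_i\ne v_j$, some accepted case splits $\{i,j\}$. For $n>4$, the swap makes it rejected. So $i$ and $j$ must lie in different groups. ■

**Proof of Proposition 6:** By neutrality, the guarantee holds for every relabeling of $f$. Suppose that the relabelings shatter $D\ge1$ cases. Let $x$ be uniform on these, and draw a relabeling whose values on them are independent fair coins. At a case outside the sample, the procedure errs with probability $1/2$. Its expected error is therefore at least $(1-t/D)/2$, which forces $D\le2t$. ■

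## References

- AL-NAJJAR, N. I., AND M. PAI (2009): "Coarse Decision Making," Northwestern University. A later version appeared as "Coarse Decision Making and Overfitting," *Journal of Economic Theory*, 150 (2014), 467–486.
- BLAIS, E., A. WEINSTEIN, AND Y. YOSHIDA (2015): "Partially Symmetric Functions Are Efficiently Isomorphism Testable," *SIAM Journal on Computing*, 44(2), 411–432.
- CHAKRABORTY, S., E. FISCHER, D. GARCÍA-SORIANO, AND A. MATSLIAH (2012): "Junto-Symmetric Functions, Hypergraph Isomorphism and Crunching," *IEEE Conference on Computational Complexity*.
- CLOTE, P., AND E. KRANAKIS (1991): "Boolean Functions, Invariance Groups, and Parallel Complexity," *SIAM Journal on Computing*, 20(3), 553–590.
- DAWES, R. M. (1979): "The Robust Beauty of Improper Linear Models in Decision Making," *American Psychologist*, 34(7), 571–582.
- DEVROYE, L., AND G. LUGOSI (2001): *Combinatorial Methods in Density Estimation*. Springer.
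- GILBOA, I., AND D. SCHMEIDLER (1995): "Case-Based Decision Theory," *Quarterly Journal of Economics*, 110(3), 605–639.
- HAUSSLER, D. (1995): "Sphere Packing Numbers for Subsets of the Boolean $n$-Cube with Bounded Vapnik–Chervonenkis Dimension," *Journal of Combinatorial Theory, Series A*, 69(2), 217–232.
- KALAI, G. (2003): "Learnability and Rationality of Choice," *Journal of Economic Theory*, 113(1), 104–117.
- KEEVASH, P., AND N. LIFSHITZ (2023): "Sharp Hypercontractivity for Symmetric Groups and Its Applications," arXiv:2307.15030.
- LI, Z., Y. ZHANG, AND S. ARORA (2021): "Why Are Convolutional Nets More Sample-Efficient than Fully-Connected Nets?," *International Conference on Learning Representations*, arXiv:2010.08515.
- MURPHY, G. L., AND D. L. MEDIN (1985): "The Role of Theories in Conceptual Coherence," *Psychological Review*, 92(3), 289–316.
- NG, A. Y. (2004): "Feature Selection, $L_1$ vs. $L_2$ Regularization, and Rotational Invariance," *International Conference on Machine Learning*.
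- NOSOFSKY, R. M., T. J. PALMERI, AND S. C. MCKINLEY (1994): "Rule-Plus-Exception Model of Classification Learning," *Psychological Review*, 101(1), 53–79.
- RUBINSTEIN, A. (1996): "Why Are Certain Properties of Binary Relations Relatively More Common in Natural Language?," *Econometrica*, 64(2), 343–355.
- SAUER, N. (1972): "On the Density of Families of Sets," *Journal of Combinatorial Theory, Series A*, 13(1), 145–147.
- SIMON, H. A. (1955): "A Behavioral Model of Rational Choice," *Quarterly Journal of Economics*, 69(1), 99–118.
- SIMON, H.-U. (1983): "A Tight $\Omega(\log\log n)$-Bound on the Time for Parallel RAM's to Compute Nondegenerated Boolean Functions," *Foundations of Computation Theory*, Lecture Notes in Computer Science 158.
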